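\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{{\bf A}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title[Carleman-Fourier Linearization of Kuramoto Networks]{Carleman-Fourier Linearization of Dense Kuramoto Networks with Random Frequencies: A Sharp Threshold for Long-Time Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known error bounds for the Carleman-Fourier linearization of the Kuramoto model hold for a time of at most the order of the inverse coupling strength $1/|K|$. We consider symmetric dense networks of $d$ oscillators, with frequencies drawn independently from a regular density and with independent uniform initial phases, and show that the time range undergoes a phase transition as $d\to\infty$. The threshold $K_*$ is explicit, and it is Kuramoto's critical coupling for Gaussian and Lorentzian frequencies. The following statements hold with high probability. For $0<|K|<K_*$, the finite sections converge exponentially, with constants independent of $d$, up to time $d/\ln^8d$, and no error bound polynomial in $d$ holds for all truncation orders up to time $d\ln^2d$. For $|K|>K_*$, such bounds hold only for times of order $\ln d$. For analytic frequency densities, the long time range persists for weakly coherent initial phases when $|K|<K_*$, and for arbitrary prescribed initial phases when $|K|$ is below an explicit smaller constant. No dissipation is assumed, and the linearization is not modified.
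\end{abstract}

\maketitle

\section{Introduction}

Carleman linearization trades a nonlinear differential equation for an infinite linear one. Its finite sections are used in control, reachability analysis and quantum algorithms \cite{Amini,Forets,Liu}. Each of these uses depends on knowing how long a finite section of a given order remains accurate.

For periodic vector fields, Chen, Motee and Sun \cite{CMS} lift with exponentials in place of monomials. They prove exponential convergence of the finite sections on a short time range. They also prove it on $[0,\infty)$, for suitable initial states, when the constant Fourier coefficient of the field has positive imaginary parts. As they point out in \cite[Section 4.3]{CMS}, this positivity fails for the extended state with which they treat real systems. Their main real example, the Kuramoto model, is therefore covered only for short times. For $d$ oscillators and coupling strength $K$, the time range in \cite[Corollary 4.2]{CMS} is $O(1/(|K|d))$, and the one obtained by Motee and Sun \cite[Theorem 4.1]{MS} is $O(1/|K|)$. The bounds behind the quantum algorithm in \cite{Katz} also require dissipation or a short time. For polynomial systems, the range has been extended by changing the scheme, through analytic continuation \cite{Zhu} or a shifted pivot \cite{Wang}.

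In this paper, we keep the scheme of \cite{CMS} and determine, up to logarithmic factors, how long it stays accurate on the network
\begin{equation}\label{kuramoto}
\dot\theta_j=\omega_j+\frac Kd\sum_{k=1}^d a_{jk}\sin(\theta_k-\theta_j),\quad 1\le j\le d,
\end{equation}
where $K\in\R$ is fixed and $d$ is large. The following two assumptions are in force throughout.

\begin{assumption}\label{network}
The matrix $\A=[a_{jk}/d]$ is deterministic, real and symmetric, and has spectral radius one. Moreover $|a_{jk}|\le a_0$, where $a_0$ does not depend on $d$.
\end{assumption}

\begin{assumption}\label{frequency}
The frequencies $\omega_j$ are independent and have a common bounded density $g$ with $\int|\omega|^{1/2}g(\omega)d\omega<\infty$. The function
\[
G(s)=\int_\R\frac{g(\omega)}{s-i\omega}\,d\omega
\]
is bounded on the half-plane $\Re s>0$.
\end{assumption}

The classical model \cite{Kuramoto} is the case $a_{jk}=1$. After rescaling $K$, Assumption \ref{network} covers every graph that contains a fixed positive fraction of all possible edges. Set
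\begin{equation}\label{Kstar}
K_*=\frac{2}{\sup_{\Re s>0}|G(s)|}.
\end{equation}
Let $v_{j,N}$ be the approximation to $e^{i\theta_j}$ given by the finite section of order $N$, and put
\begin{equation}\label{error}
E_N(T)=\max_{1\le j\le d}\ \max_{0\le t\le T}\big|v_{j,N}(t)e^{-i\theta_j(t)}-1\big|.
\end{equation}
An event holds \emph{with high probability} if its probability tends to one as $d\to\infty$, uniformly over the admissible networks.

\medskip
\noindent{\bf Main contributions.} Each statement below holds with high probability. In (i) and (ii), the initial phases are uniform on $[0,2\pi)$ and independent of each other and of the frequencies.
\begin{itemize}
\item[(i)] If $|K|<K_1<K_*$, then
\begin{equation}\label{mainbound}
E_N(d/\ln^8d)\le C(|K|/K_1)^{N/2}\quad\text{for all }N\ge1,
\end{equation}
with $C$ independent of $d$ (Theorem \ref{sub}). Thus the truncation order needed for a given accuracy is bounded in $d$, while the time range grows almost linearly in $d$.

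\item[(ii)] The threshold and the rate in (i) are sharp, and the time range is sharp up to powers of $\ln d$. If $|K|>K_*$, then $\sup_NE_N(T)$ exceeds $e^d$ at a time $T=O(\ln d)$. For every $K\ne0$, it exceeds every power of $d$ at $T=d\ln^2d$ (Theorems \ref{super} and \ref{late}, and Corollary \ref{rate}).

\item[(iii)] If $g$ is analytic and integrable in a strip, then \eqref{mainbound} also holds for independent initial phases whose first two harmonics are small but fixed. If $K_1$ is below an explicit constant, it holds for arbitrary initial phases chosen independently of the frequencies (Theorem \ref{coherent}).
\end{itemize}
The statements in (ii) rule out error bounds of the form $C_d\,r^N$, $r\le 1$, valid for all $N$ with $C_d$ polynomial in $d$. We do not claim that the finite sections diverge as $N\to\infty$ with $d$ fixed.

The role of dissipation is taken over by the spread of the frequencies. In the limit $d=\infty$ this effect is Landau damping \cite{SMM,FGG,Dietert}; see \cite{CM} for graphs. For real mean-field particle systems, the mean-field approximation is known to last for polynomial times near certain stable states \cite{CR} and only for logarithmic times near unstable ones \cite{HN}. Corrections are expected at times proportional to the number of particles \cite{DS}. Results on real trajectories do not, however, control the finite sections, which are Taylor polynomials in the coupling strength. We have to solve \eqref{kuramoto} for all couplings in a \emph{complex} disc, where the phase space is not compact and any one of the $d$ oscillators could blow up. A related expansion in the coupling is used in \cite{Legare} to predict correlations at weak coupling and fixed observation time.

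Our main tool is a deterministic estimate, Theorem \ref{det}. We measure the local fields by the supremum of their Fourier transforms in time, and the oscillators in the Wiener algebra. In these norms, integration over a time interval of length up to $d$ costs only a factor $\ln d$.

\medskip
\noindent{\bf Organization.} Section \ref{lifting.sec} recalls the lifting and relates it to complex couplings. Section \ref{conv.sec} states the convergence theorems, and Section \ref{sharp.sec} shows that they are sharp. Section \ref{ex.sec} gives examples. The theorems are proved in Section \ref{proof.sec}.

We write $L=\ln d$. Unless stated otherwise, the positive constants $c$ and $C$ may depend on $g$, $a_0$ and the fixed coupling parameters, but not on $d$, $N$, $T$ or $\A$.

\section{Carleman-Fourier Linearization of Kuramoto Networks}\label{lifting.sec}

Following \cite[Section 4]{CMS}, we use the extended state $(\theta,-\theta)$ and the variables $w_{\alpha,\beta}=e^{i(\alpha-\beta)\cdot\theta}$, where $\alpha,\beta\in\mathbb Z_+^d$. With $e_k$ the unit vectors, they satisfy
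\begin{equation}\label{lifting}
\dot w_{\alpha,\beta}=i(\alpha-\beta)\cdot\omega\,w_{\alpha,\beta}
+\frac K{2d}\sum_{j,k}(\alpha_j-\beta_j)a_{jk}\big(w_{\alpha+e_k,\beta+e_j}-w_{\alpha+e_j,\beta+e_k}\big).
\end{equation}
The {\bf finite section} of order $N$ keeps the equations and initial values with $1\le|\alpha|+|\beta|\le N$, and replaces all variables of higher order by zero. Its component with index $(e_j,0)$ is the function $v_{j,N}$ in \eqref{error}.

Replace $K$ in \eqref{kuramoto} by $\kappa\in\C$. Then $z_j^\pm=e^{\pm i\theta_j}$ satisfy
\begin{equation}\label{riccati}
\dot z_j^\pm=\pm i\omega_jz_j^\pm+\frac\kappa2\Big((\A z^\pm)_j-(\A z^\mp)_j\,(z_j^\pm)^2\Big).
\end{equation}
Let $z_j^\pm(t;\kappa)$ be the solution with initial values $e^{\pm i\theta_j(0)}$. The set of $\kappa$ for which it exists on a given interval $[0,T]$ is open and contains $\R$, and the solution is holomorphic in $\kappa$ on that set. Write $z_j^+(t;\kappa)=\sum_{n\ge0}z_{j,n}(t)\kappa^n$ near $\kappa=0$. The next lemma is a version of a known property of triangular Carleman truncations; see, for instance, \cite{Das}.

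\begin{lemma}\label{taylor}
We have $v_{j,N}(t)=\sum_{2n+1\le N}z_{j,n}(t)K^n$. Suppose that $|K|<K_1$ and that the solution of \eqref{riccati} exists on $[0,T]$ for all $|\kappa|\le K_1$. If one of the bounds $|z_j^+(t;\kappa)|\le B$ and $|z_j^+(t;\kappa)-z_j^+(t;0)|\le B$ holds for all such $t,\kappa$ and all $j$, then
\[
E_N(T)\le\frac{B}{1-|K|/K_1}\Big(\frac{|K|}{K_1}\Big)^{N/2},\quad N\ge1.
\]
\end{lemma}

\begin{proof}
Let $w^{(n)}_{\alpha,\beta}$ be the $n$-th Taylor coefficient of $w_{\alpha,\beta}$ in the coupling. The coupling term in \eqref{lifting} raises the order by exactly two. Comparing coefficients shows that the sums of $K^nw^{(n)}_{\alpha,\beta}$ over all $n\ge 0$ with $|\alpha|+|\beta|+2n\le N$ solve the finite section, with the correct initial values. This proves the first assertion. The second follows from Cauchy's estimate $|z_{j,n}|\le BK_1^{-n}$, $n\ge1$.
\end{proof}

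\section{Convergence of the Finite-Section Approximations on Long Time Ranges}\label{conv.sec}

\subsection{A deterministic criterion}
Let $\Gamma_T$ be the union of the lines $\Re s=1/T$ and $\Re s=1/(2T)$. In the next theorem the frequencies are not random, and the density $g$ enters only through $G$.

\begin{theorem}\label{det}
For $0<K_1<K_*$ and $C_1>0$, there are $c_0,C>0$, depending only on $a_0,K_1,K_*$ and $C_1$, with the following property. Let $d\ge3$, $1\le T\le d$ and $d^{-1/2}\le\epsilon\le c_0L^{-3}$. Suppose that $\omega_k\in\R$ and $c_k^\pm\in\C$, $|c_k^\pm|\le2$, satisfy
\begin{gather}
\frac1d\sum_k\frac1{|s-i\omega_k|}\le C_1L,\label{H0}\\
\Big|\frac1d\sum_ka_{jk}a_{kl}\Big(\frac1{s-i\omega_k}-G(s)\Big)\Big|\le\epsilon,\label{H1}\\
\Big|\frac1d\sum_k\frac{a_{jk}c_k^\pm}{s\mp i\omega_k}\Big|\le\epsilon,\qquad
\Big|\frac1d\sum_k\frac{a_{jk}a_{kl}(c_k^\pm)^2}{s\mp i\omega_k}\Big|\le\epsilon\label{H2}
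\end{gather}
for all $s\in\Gamma_T$, all $j,l$ and both signs. Then for every $|\kappa|\le K_1$, the solution of \eqref{riccati} with $z_j^\pm(0)=c_j^\pm$ exists on $[0,T]$, and
\[
|z_j^\pm(t)-c_j^\pm e^{\pm i\omega_jt}|\le CL^2\epsilon,\quad 0\le t\le T,\ \ 1\le j\le d.
\]
\end{theorem}

The proof is in Section \ref{det.pf}.

\subsection{Incoherent initial phases}
We call the initial phases {\bf incoherent} if they are uniform on $[0,2\pi)$ and independent of each other and of the frequencies.

\begin{theorem}\label{sub}
Let Assumptions \ref{network} and \ref{frequency} hold, let the initial phases be incoherent, and let $|K|<K_1<K_*$. For each $1\le T\le d/\ln^8d$, with probability $1-O(1/d)$,
\[
E_N(T)\le C\Big(\frac{T\ln^5d}{d}\Big)^{1/2}\Big(\frac{|K|}{K_1}\Big)^{N/2}\quad\text{for all }N\ge1.
\]
\end{theorem}

The proof is in Section \ref{sub.pf}.

\subsection{Coherent initial phases}
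In Theorem \ref{sub} the local fields are small from the start, and the free rotation $v_{j,1}$ already has error $o(1)$. Coherent initial phases produce a nonlinear transient that does not disappear as $d\to\infty$. To treat them, we assume that $g$ extends holomorphically to a neighborhood of a strip $|\Im\omega|\le\sigma$, $\sigma>0$, with
\begin{equation}\label{analytic}
\sup_{|y|\le\sigma}\int_\R|g(x+iy)|\,dx\le M.
\end{equation}

\begin{theorem}\label{coherent}
Let Assumptions \ref{network} and \ref{frequency} and condition \eqref{analytic} hold. Let the initial phases be independent of each other and of the frequencies, with laws $\mu_1,\dots,\mu_d$. Let $|K|<K_1$, and suppose that one of the following holds.
\begin{itemize}
\item[(a)] $K_1<K_0:=\sigma/(10a_0M)$. The laws $\mu_j$ are arbitrary and may be point masses.
\item[(b)] $K_1<K_*$, and $|\int e^{im\theta}d\mu_j|\le\delta$ for $m=1,2$ and all $j$, where $\delta>0$ is a sufficiently small constant depending only on $g$, $a_0$ and $K_1$.
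\end{itemize}
Then with high probability, uniformly in the laws $\mu_j$,
\[
E_N(d/\ln^8d)\le\frac{2}{1-|K|/K_1}\Big(\frac{|K|}{K_1}\Big)^{N/2}\quad\text{for all }N\ge1.
\]
\end{theorem}

The proof is in Section \ref{coherent.pf}. In both theorems, accuracy $\varepsilon$ is reached at order $N=O(\ln(1/\varepsilon))$. For fixed $\varepsilon$, the dimension $\binom{N+2d}{N}-1$ of the linear model is therefore polynomial in $d$.

\section{Sharpness of the Threshold, the Time Range and the Rate}\label{sharp.sec}

In this section, Assumptions \ref{network} and \ref{frequency} hold and the initial phases are incoherent. Above the threshold, the time range is of exact order $\ln d$.

\begin{theorem}\label{super}
Let $|K|>K_*$. There are constants $\tau_0,\tau_1>0$ such that, with high probability,
\begin{equation}\label{super1}
E_N(\tau_0\ln d)\le Cd^{-1/4}2^{-N/2}\quad\text{for all }N\ge1,
\end{equation}
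and
\begin{equation}\label{super2}
\sup_{N\ge1}E_N(\tau_1\ln d)>e^d.
\end{equation}
\end{theorem}

Below the threshold, the time range is ended by pairs of oscillators with nearly equal frequencies.

\begin{theorem}\label{late}
Let $K\ne0$. With high probability,
\[
\sup_{N\ge1}E_N(d\ln^2d)>\exp(\ln^{3/2}d).
\]
\end{theorem}

These two theorems are proved in Sections \ref{super.pf} and \ref{late.pf}. The first also shows that the ratio $(|K|/K_*)^{1/2}$ cannot be lowered.

\begin{corollary}\label{rate}
Let $0<|K|<K_*<K_2$ and $p>0$. There is $\tau>0$ such that, with high probability, $E_N(\tau\ln d)>d^p(|K|/K_2)^{N/2}$ for some $N$.
\end{corollary}

\begin{proof}
Fix $K'\in(K_*,K_2)$, and let $\tau$ be the constant $\tau_1$ of Theorem \ref{super} for the coupling $K'$. If the inequality fails for all $N$, then Lemma \ref{taylor} gives $|z_{j,n}(t)|\le Cd^pK_2^{-n}$ on $[0,\tau\ln d]$. These coefficients do not depend on the coupling. Hence all finite sections for $K'$ satisfy $|v_{j,N}|\le Cd^p$, which contradicts \eqref{super2} for large $d$.
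\end{proof}

\section{Examples}\label{ex.sec}

Put $\check g(t)=\int e^{i\omega t}g(\omega)d\omega$, so that $G(s)=\int_0^\infty\check g(t)e^{-st}dt$. Since $\Re G/\pi$ is the Poisson integral of $g$, we always have $K_*\le2/(\pi\|g\|_\infty)$. If $\check g\ge0$, then $|G(s)|\le G(\Re s)$ and equality holds. Thus $K_*$ is Kuramoto's critical coupling $2/(\pi g(0))$ for the Lorentzian density $1/(\pi(1+\omega^2))$, where $K_*=2$, and for the standard Gaussian density, where $K_*=\sqrt{8/\pi}$. Both densities satisfy \eqref{analytic}. For the Gaussian one may take $\sigma=1$ and $M=e^{1/2}$.

The threshold is a property of the linearization, and it need not mark a change in the real dynamics. For $a_{jk}=1$ and $K<0$, the dispersion relation $KG(s)=2$ has no root with $\Re s>0$, because $\Re G>0$ there. Theorem \ref{super} still applies when $K<-K_*$, since the finite sections are sensitive to every coupling in the disc $|\kappa|<|K|$.

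\section{Proofs}\label{proof.sec}

By Assumption \ref{network}, $\|\A x\|_\infty\le a_0d^{-1/2}\|x\|_2$ and $\|\A x\|_2\le\|x\|_2$. Hence $a_0\ge1$ and
\begin{equation}\label{powers}
\max_j\sum_k|(\A^n)_{jk}|\le a_0,\quad n\ge0.
\end{equation}

\subsection{Proof of Theorem \ref{det}}\label{det.pf}
Put $\eta=1/T$ and $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$. Let $X$ be the Banach space of functions $f\in L^2(\R)$ that vanish for $t<0$ and have finite norm
\[
\|f\|_X=\|\hat f\|_\infty+d^{-2}\|\hat f\|_2.
\]
For $f=(f_j^\pm)\in X^{2d}$, set $\|f\|=\max_{j,\pm}\|f_j^\pm\|_X$. Let $W$ be the Banach algebra of functions $b(t)=\int e^{i\xi t}d\nu(\xi)$, where $\nu$ is a complex measure and $\|b\|_W=|\nu|(\R)$. Then
\[
\|b\|_\infty\le\|b\|_W\quad\text{and}\quad\|bf\|_X\le\|b\|_W\|f\|_X.
\]
The functions $e^{i\omega t}$, $\omega\in\R$, and $e^{-\eta|t|}$ have norm one in $W$. The cutoff $\chi(t)=e^{1-\eta|t-T|}$ has norm $e$, and it equals $e^{\eta t}$ on $[0,T]$.

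Splitting the integral at $|\xi-y|=d^4$, and using the Cauchy--Schwarz inequality on the unbounded part, gives
\begin{equation}\label{split}
\int_\R\frac{|F(\xi)|\,d\xi}{|\eta/2+i(\xi-y)|}\le CL\big(\|F\|_\infty+d^{-2}\|F\|_2\big),\quad y\in\R.
\end{equation}
Define
\[
R_j^\pm f(t)=\int_0^te^{(\pm i\omega_j-\eta)(t-s)}f(s)\,ds,\qquad r_j^\pm(\xi)=\frac1{\eta+i(\xi\mp\omega_j)}.
\]
The Fourier transform of $R_j^\pm f$ is $r_j^\pm\hat f$, so \eqref{split} yields
\begin{equation}\label{XtoW}
\|R_j^\pm f\|_W\le CL\|f\|_X.
\end{equation}

Let $G^+(\xi)=G(\eta+i\xi)$ and $G^-(\xi)=\overline{G(\eta-i\xi)}$. We define three operators on $X^{2d}$ by
\begin{align*}
(\cP f)_j^\pm&=\frac\kappa{2d}\sum_ka_{jk}R_k^\pm f_k^\pm,\qquad
\widehat{(\cG f)_j^\pm}=\frac\kappa{2d}\sum_ka_{jk}G^\pm\hat f_k^\pm,\\
(\cM f)_j^\pm&=(c_j^\pm)^2e^{\pm2i\omega_jt}e^{-\eta|t|}\chi\,f_j^\mp.
\end{align*}
The multiplier $G^\pm$ acts as convolution with $e^{-\eta t}\check g(\pm t){\bf 1}_{t\ge0}$, so it preserves $X$. We have $\|\cM\|\le4e$. By \eqref{Kstar} and \eqref{powers}, $\|\cG^n\|\le a_0(K_1/K_*)^n$, and therefore
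\begin{equation}\label{Ginv}
\|(I-\cG)^{-1}\|\le C.
\end{equation}
We do not claim that $\cP-\cG$ or $\cP\cM$ is small. They become small after composition with $\cP$.

\begin{lemma}\label{ops}
We have $\|\cP\|\le CL$, $\|(\cP-\cG)\cP\|\le C\epsilon L$ and $\|\cP\cM\cP\|\le C\epsilon L^2$.
\end{lemma}

\begin{proof}
Let $\|f\|\le1$. By complex conjugation, \eqref{H0} and \eqref{H1} also hold with $\omega_k$ and $G(s)$ replaced by $-\omega_k$ and $\overline{G(\bar s)}$. It is therefore enough to treat the components with the sign $+$.

Put $h^\pm=d^{-1}\sum_l|r_l^\pm|$. Then $\|h^\pm\|_\infty\le C_1L$ and $\|h^\pm\|_2\le\sqrt{\pi d}$. The first bound follows from
\begin{equation}\label{Ppoint}
\big|\widehat{(\cP f)_j^\pm}\big|\le Ch^\pm.
\end{equation}
The Fourier transform of $((\cP-\cG)\cP f)_j^+$ equals
\[
\frac{\kappa^2}{4d}\sum_l\Big(\frac1d\sum_ka_{jk}a_{kl}(r_k^+-G^+)\Big)r_l^+\hat f_l^+.
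\]
By \eqref{H1} its modulus is at most $C\epsilon h^+$. This gives the second bound.

For the third bound, put $u_l=\chi R_l^-f_l^-$, so that
\[
(\cP\cM\cP f)_j^+=\frac{\kappa^2}{4d^2}\sum_{k,l}a_{jk}a_{kl}(c_k^+)^2R_k^+\big(e^{(2i\omega_k-\eta)t}u_l\big).
\]
Fix $\xi\in\R$. As $u_l\in L^2$ vanishes for $t<0$, the function
\[
H_l(w)=\frac{\hat u_l(\xi-2w)}{\eta/2+i(\xi-w)}
\]
belongs to the Hardy space $H^2$ of the upper half-plane. The Fourier transform of $R_k^+(e^{(2i\omega_k-\eta)t}u_l)$ at $\xi$ is
\[
H_l(\omega_k+i\eta/2)=\frac1{2\pi}\int_\R\frac{H_l(w)\,dw}{\eta/2+i(w-\omega_k)},
\]
where the equality is Cauchy's formula. We sum over $k$ under the integral and apply \eqref{H2} with $s=\eta/2+iw$. With $V=d^{-1}\sum_l|\hat u_l|$, this gives
\[
\big|\widehat{(\cP\cM\cP f)_j^+}(\xi)\big|\le C\epsilon\int_\R\frac{V(\xi-2w)\,dw}{|\eta/2+i(\xi-w)|}.
\]
If $\nu$ is the measure representing $\chi$, then $V\le|\nu|*h^-$. Thus $\|V\|_\infty\le CL$ and $\|V\|_2\le C\sqrt d$, and by \eqref{split} the right side is at most $C\epsilon L^2$. Finally, \eqref{Ppoint} shows that the $L^2$ term in the norm of $\cP\cM\cP f$ is at most $Cd^{-3/2}\|\cM\cP f\|\le Cd^{-3/2}L\le C\epsilon L^2$.
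\end{proof}

The next step uses an identity from the theory of collectively compact approximations \cite{Anselone}.

\begin{lemma}\label{inverse}
Let $\cB=\cP(I-\cM)$. If $c_0$ is small enough, then $I-\cB$ is invertible, and $\|(I-\cB)^{-1}\|+\|(I-\cB)^{-1}\cP\|\le CL$.
\end{lemma}

\begin{proof}
By Lemma \ref{ops}, $\|(\cB-\cG)\cP\|\le C\epsilon L^2$. The same bound then holds for $\mathcal E=(\cB-\cG)\cB$. By \eqref{Ginv}, $\|(I-\cG-\mathcal E)^{-1}\|\le C$ when $c_0$ is small. The identity
\[
(I+\cB-\cG)(I-\cB)=I-\cG-\mathcal E
\]
shows that $\mathcal J=(I-\cG-\mathcal E)^{-1}(I+\cB-\cG)$ is a left inverse of $I-\cB$. It satisfies $\|\mathcal J\|\le CL$ and $\|\mathcal J\cP\|\le C(\|\cP\|+\epsilon L^2)\le CL$. Applying this with $\tau\kappa$ in place of $\kappa$, we get $\|Y\|\le CL\|(I-\tau\cB)Y\|$ for all $Y$ and all $\tau\in[0,1]$. By the method of continuity, $I-\cB$ is onto.
\end{proof}

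\begin{proof}[Proof of Theorem \ref{det}]
Let
\[
(Y_0)_j^\pm={\bf 1}_{t\ge0}\,e^{-\eta t}\,\frac1d\sum_ka_{jk}c_k^\pm e^{\pm i\omega_kt}.
\]
By \eqref{H2}, $\|Y_0\|\le\epsilon+Cd^{-3/2}\le C\epsilon$. Given $n\in X^{2d}$, define in turn
\begin{gather*}
Y=(I-\cB)^{-1}(Y_0-\cP n),\qquad f=(I-\cM)Y-n,\qquad b_j^\pm=\frac\kappa2\chi R_j^\pm f_j^\pm,\\
\Phi(n)_j^\pm=\big(2c_j^\pm e^{\pm i\omega_jt}b_j^\pm+(b_j^\pm)^2\big)Y_j^\mp.
\end{gather*}
Let $\|n\|\le\epsilon$. By Lemma \ref{inverse} and \eqref{XtoW},
\begin{equation}\label{bbound}
\|Y\|+\|f\|\le CL\epsilon,\qquad\|b_j^\pm\|_W\le CL^2\epsilon\le1.
\end{equation}
The affine maps $n\mapsto Y$ and $n\mapsto b_j^\pm$ have Lipschitz constants at most $CL$ and $CL^2$. On the ball $\|n\|\le\epsilon$, it follows that $\|\Phi(n)\|\le CL^3\epsilon^2$ and that $\Phi$ has Lipschitz constant at most $CL^3\epsilon$. For small $c_0$, the map $\Phi$ is thus a contraction of this ball. Let $n$ be its fixed point.

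On $[0,T]$, set $z_j^\pm=c_j^\pm e^{\pm i\omega_jt}+b_j^\pm$. Since $\chi=e^{\eta t}$ there, $z_j^\pm$ is absolutely continuous, $z_j^\pm(0)=c_j^\pm$, and
\[
\dot z_j^\pm=\pm i\omega_jz_j^\pm+\frac\kappa2e^{\eta t}f_j^\pm\quad\text{almost everywhere.}
\]
The definitions of $Y$ and $f$ give $Y=Y_0+\cP f$, which means that $e^{\eta t}Y^\pm=\A z^\pm$ on $[0,T]$. The equation $n=\Phi(n)$ gives $f_j^\pm=Y_j^\pm-Y_j^\mp(z_j^\pm)^2$ on $[0,T]$. Hence $z$ solves \eqref{riccati}, and \eqref{bbound} is the required estimate.
\end{proof}

\subsection{Proof of Theorem \ref{sub}}\label{sub.pf}

\begin{lemma}\label{conc}
Suppose that the pairs $(\theta_k(0),\omega_k)$ are independent. Let $p_k$ be a function of the $k$-th pair and of $\kappa$, $|\kappa|\le K_1$, which is bounded by $C_2$ and is $C_2$-Lipschitz in $\kappa$. Let $1\le T\le d/L^8$. With probability $1-O(d^{-4})$,
\[
\sup_{|\kappa|\le K_1,\ s\in\Gamma_T}\Big|\frac1d\sum_k\Big(\frac{p_k}{s\mp i\omega_k}-\E\frac{p_k}{s\mp i\omega_k}\Big)\Big|\le C\sqrt{TL/d},
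\]
where the constants also depend on $C_2$. The same holds with the denominators replaced by their moduli.
\end{lemma}

\begin{proof}
Fix $s$ and $\kappa$. The summands are independent and bounded by $CT$. Their variances are at most $CT$, because $g$ is bounded. By Bernstein's inequality, the modulus of their average exceeds $x\in(0,1]$ with probability at most $4\exp(-cdx^2/T)$. The average is $Cd^2$-Lipschitz in $(s,\kappa)$ along each line. A union bound over a $d^{-3}$-net, which has polynomially many points, proves the estimate for $|\Im s|\le2d^{10}$.

By Assumption \ref{frequency}, $\mathbb P(|\omega_k|>d^{10})\le Cd^{-5}$. For $|\Im s|>2d^{10}$, the expectations are therefore $O(d^{-10}+Td^{-5})$. With probability $1-O(d^{-4})$ all $|\omega_k|\le d^{10}$, and then the random terms are $O(d^{-10})$ for all these $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sub}]
Since $g$ is bounded, $\E|s-i\omega_k|^{-1}\le CL$ on $\Gamma_T$. The sum in \eqref{H1} has mean zero. So do the sums in \eqref{H2} when $c_k^\pm=e^{\pm i\theta_k(0)}$. We apply Lemma \ref{conc} to these $O(d^2)$ sums. With probability $1-O(1/d)$, conditions \eqref{H0}--\eqref{H2} hold with $\epsilon=C\sqrt{TL/d}\le CL^{-7/2}$. For large $d$, Theorem \ref{det} gives
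\begin{equation}\label{close}
|z_j^\pm(t;\kappa)-z_j^\pm(t;0)|\le C\sqrt{TL^5/d},\quad 0\le t\le T,\ \ |\kappa|\le K_1.
\end{equation}
Lemma \ref{taylor} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{coherent}}\label{coherent.pf}
We follow a mean-field system until the transient has decayed, and then apply Theorem \ref{det}. For $\theta,\omega\in\R$, let $\zeta_j^\pm(t,\theta,\omega)$ solve
\begin{equation}\label{mf}
\begin{gathered}
\partial_t\zeta_j^\pm=\pm i\omega\zeta_j^\pm+\frac\kappa2\big(Q_j^\pm-Q_j^\mp(\zeta_j^\pm)^2\big),\qquad\zeta_j^\pm|_{t=0}=e^{\pm i\theta},\\
Q_j^\pm(t)=\frac1d\sum_ka_{jk}\iint\zeta_k^\pm(t,\theta,\omega)\,d\mu_k(\theta)\,g(\omega)d\omega.
\end{gathered}
\end{equation}
Picard iteration of the Duhamel form, in bounded continuous functions, gives a local solution that is holomorphic in $\kappa$. It continues as long as it stays bounded. Once $Q$ is known, the first equation also makes sense for complex $\omega$.

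As in \cite{OA}, we move the frequency into a half-plane, where the equation is damped. By \eqref{analytic} and Cauchy's theorem, every $F$ that is bounded and continuous on the strip $0\le\pm\Im\omega\le\sigma$, and holomorphic inside it, satisfies
\begin{equation}\label{shift}
\Big|\int_\R F(\omega)g(\omega)d\omega\Big|\le M\sup_{x\in\R}|F(x\pm i\sigma)|.
\end{equation}
In particular, $|\check g(t)|\le Me^{-\sigma|t|}$, and $|G(s)|\le M/\sigma$ for $\Re s>0$. Hence $K_0<K_*$.

\begin{lemma}\label{mflemma}
Under {\rm (a)} or {\rm (b)}, there are constants $K_2>K_1$ and $\sigma_1>0$ such that, for $|\kappa|\le K_2$, the solution of \eqref{mf} exists for all $t\ge0$ and satisfies
\[
|\zeta_j^\pm|\le\tfrac32\ \text{ if }\ 0\le\pm\Im\omega\le\sigma,\qquad
|\zeta_j^\pm|\le\tfrac32e^{-\sigma_1t}\ \text{ if }\ \pm\Im\omega=\sigma.
\]
\end{lemma}

\begin{proof}
For $0<\sigma_1\le\sigma/2$, put
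\[
S(\tau)=\max_{j,\pm}\|e^{\sigma_1t}Q_j^\pm\|_{L^2[0,\tau]},\qquad\Lambda(\tau)=\frac{5|\kappa|S(\tau)}{2\sqrt{2\sigma_1}}.
\]
Suppose that $\Lambda(\tau)\le1/2$, and let $0\le\pm\Im\omega\le\sigma$ and $t\le\tau$. As long as $|\zeta_j^\pm|\le2$,
\begin{equation}\label{duhamel}
|\zeta_j^\pm-e^{\pm i(\theta+\omega t)}|\le\frac{|\kappa|}2\int_0^te^{-|\Im\omega|(t-s)}\big(|Q_j^\pm|+4|Q_j^\mp|\big)ds.
\end{equation}
By the Cauchy--Schwarz inequality, the right side is at most $\Lambda$, and at most $\Lambda e^{-\sigma_1t}$ when $|\Im\omega|=\sigma$. Thus $|\zeta_j^\pm|$ never reaches $2$, and both asserted bounds hold on $[0,\tau]$. Since $\Lambda$ is continuous and $\Lambda(0)=0$, it remains to show that $\Lambda$ cannot reach $1/2$.

In case (a), take $K_2\in(K_1,K_0)$ and $\sigma_1=\sigma/2$. From \eqref{shift}, \eqref{duhamel} and Young's inequality,
\[
S\le a_0M\big(\sigma^{-1/2}+5|\kappa|S/\sigma\big)\le a_0M\sigma^{-1/2}+S/2.
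\]
Hence $\Lambda\le5|\kappa|a_0M/\sigma\le K_2/(2K_0)<1/2$.

In case (b), take $K_2=(K_1+K_*)/2$. The decay of $\check g$ shows that $G$ extends to $\Re s\ge-\sigma/2$ with bounded derivative. We can therefore choose $\sigma_1$ and $q<1$ such that $K_2|G|/2\le q$ on the line $\Re s=-\sigma_1$. Averaging the Duhamel formula gives
\[
Q^+(t)=\frac\kappa2\A\int_0^t\check g(t-s)Q^+(s)ds+\A\rho(t),
\]
where
\[
\rho_k(t)=\check g(t)\int e^{i\theta}d\mu_k-\frac\kappa2\int_0^tQ_k^-(s)\iint e^{i\omega(t-s)}\zeta_k^+(s,\theta,\omega)^2d\mu_k(\theta)\,g(\omega)d\omega\,ds.
\]
In the strip, $|\int(\zeta_k^+)^2d\mu_k|\le\delta+3\Lambda$. So \eqref{shift} yields
\[
|\rho_k(t)|\le M\delta e^{-\sigma t}+C(\delta+\Lambda)\int_0^te^{-\sigma(t-s)}|Q_k^-(s)|ds.
\]
By Plancherel's theorem, the Volterra operator with kernel $\kappa\check g/2$ has norm at most $q$ for the norm $\|e^{\sigma_1t}\,\cdot\,\|_{L^2[0,\tau]}$. We sum the Neumann series using \eqref{powers}, and treat $Q^-$ in the same way. The result is $S\le C\delta+C(\delta+S)S$. For small $\delta$, continuity in $\tau$ gives $S\le2C\delta$, and so $\Lambda\le1/4$.
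\end{proof}

\begin{proof}[Proof of Theorem \ref{coherent}]
Put $t_0=4\sigma_1^{-1}\ln L$ and $y_k^\pm(t;\kappa)=\zeta_k^\pm(t,\theta_k(0),\omega_k)$. These functions are independent for different $k$ and bounded by $3/2$. By Cauchy's estimate they are $C$-Lipschitz on $|\kappa|\le K_1$. Moreover $\E\,\A y^\pm=Q^\pm$. Let
\[
m(t)=\max_\pm\sup_{|\kappa|\le K_1}\|\A y^\pm(t;\kappa)-Q^\pm(t;\kappa)\|_\infty.
\]
Hoeffding's inequality on a $d^{-1}$-net of the disc gives $\E m(t)\le C\sqrt{L/d}$. By Markov's inequality, $\int_0^{t_0}m(t)dt\le d^{-1/4}$ with high probability.

For $|\kappa|\le K_1$, let $\Delta(t)=\max_{j,\pm}|z_j^\pm-y_j^\pm|$. As long as $\Delta\le1/2$, equations \eqref{riccati} and \eqref{mf} give $\Delta(t)\le C\int_0^t(\Delta+m)ds$. By Gronwall's inequality, for large $d$ the solution $z$ exists on $[0,t_0]$, and there
\[
\Delta\le Cd^{-1/4}e^{Ct_0}\le d^{-1/5}.
\]

Let $T=d/L^8$. Conditions \eqref{H0} and \eqref{H1} involve only the frequencies. As before, they hold with high probability for $\epsilon=CL^{-7/2}$. We check \eqref{H2} for $c_k^\pm=z_k^\pm(t_0;\kappa)$, simultaneously for all $|\kappa|\le K_1$. By \eqref{H0}, replacing $c_k^\pm$ by $y_k^\pm(t_0;\kappa)$ changes the sums by $O(Ld^{-1/5})$. By Lemma \ref{conc}, with high probability the new sums are within $CL^{-7/2}$ of their means. By \eqref{shift} and Lemma \ref{mflemma},
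\[
\Big|\E\frac{y_k^\pm(t_0;\kappa)^p}{s\mp i\omega_k}\Big|\le Ce^{-\sigma_1t_0}=CL^{-4},\quad p=1,2,\ \ \Re s>0.
\]
Thus \eqref{H2} holds with $\epsilon=CL^{-7/2}$.

We now apply Theorem \ref{det} from time $t_0$. For large $d$, it gives $|z_j^\pm(t;\kappa)|\le3/2+d^{-1/5}+CL^{-3/2}\le2$ for $0\le t\le t_0+T$ and $|\kappa|\le K_1$. Lemma \ref{taylor} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{super}}\label{super.pf}
Since $e^{i\theta_j}$ has no zeros, a bound on the finite sections gives a much smaller bound on the phases.

\begin{lemma}\label{converse}
Let $0<K_3<|K|$ and $B\ge2$, and suppose that $E_N(T)\le B$ for all $N$. Then the solution of \eqref{riccati} exists on $[0,T]$ for all $|\kappa|<|K|$, and
\[
z_j^\pm(t;\kappa)=z_j^\pm(t;0)e^{\pm\varphi_j(t;\kappa)}.
\]
Here $\varphi_j$ is holomorphic in $\kappa$, vanishes at $\kappa=0$, and satisfies $|\varphi_j|\le C\ln B$ for $|\kappa|\le K_3$.
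\end{lemma}

\begin{proof}
By Lemma \ref{taylor}, $|z_{j,n}(t)||K|^n\le2B$ on $[0,T]$. The Taylor coefficients of $z_j^-$ are the conjugates of those of $z_j^+$. Both series therefore converge on compact subsets of $|\kappa|<|K|$, uniformly in $t$. For small $\kappa$, their sums satisfy the integral form of \eqref{riccati} and the relation $z_j^+z_j^-=1$. By the identity theorem, they do so in the whole disc. So the logarithm $\varphi_j$ exists, and $\Re\varphi_j\le\ln(CB)$ for $|\kappa|\le(K_3+|K|)/2$. The Borel--Carath\'eodory inequality gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{super}]
Write $z=(z^+,z^-)$, and let $z^0(t)=z(t;0)$ be the free rotation.

We first prove \eqref{super1}. Put $m(t)=\|\A z^+(t;0)\|_\infty$. By Hoeffding's inequality, $\E m(t)\le C\sqrt{L/d}$, so $\int_0^Lm(t)dt\le d^{-1/3}$ with high probability. For $|\kappa|\le2|K|$, the function $\Delta=\|z-z^0\|_\infty$ satisfies $\Delta(t)\le C\int_0^t(\Delta+m)ds$ as long as $\Delta\le1$. For small $\tau_0$ and large $d$, Gronwall's inequality gives $\Delta\le d^{-1/4}$ on $[0,\tau_0L]$. Now apply Lemma \ref{taylor}.

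To prove \eqref{super2}, fix $K_3\in(K_*,|K|)$. By \eqref{Kstar}, we can choose $K_1<K_*$ and $s_0$ with $\Re s_0>0$ such that $K_1$ and $K_2=2/|G(s_0)|\ge K_*$ are as close to $K_*$ as we wish. We choose them so that
\[
\vartheta:=\frac{\ln(K_2/K_1)}{\ln(K_3/K_1)}\le\frac1{10}.
\]
Put $\tau_1=1/\Re s_0$ and $T=\tau_1L$. Let $\psi\in\R^d$ satisfy $\A\psi=\lambda\psi$, with $\lambda\in\{1,-1\}$ and $\sum_j\psi_j^2=d$. Then $\|\psi\|_\infty\le a_0$. Set $\kappa_0=2/(\lambda G(s_0))$, so that $|\kappa_0|=K_2$.

\emph{Step 1: bounded finite sections force almost free motion at $\kappa_0$.}
Suppose that $\sup_NE_N(T)\le e^d$ and that the high probability estimate \eqref{close} holds. Then $|\varphi_j|\le Cd$ for $|\kappa|\le K_3$ by Lemma \ref{converse}, and $|\varphi_j|\le CL^3d^{-1/2}$ for $|\kappa|\le K_1$. Hadamard's three circles theorem gives
\[
|\varphi_j(t;\kappa_0)|\le C(L^3d^{-1/2})^{1-\vartheta}d^\vartheta\le CL^3d^{-7/20}.
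\]
Hence, for large $d$, the solution at $\kappa_0$ exists on $[0,T]$ and
\begin{equation}\label{free}
\|z(t;\kappa_0)-z^0(t)\|_\infty\le d^{-1/3},\quad0\le t\le T.
\end{equation}

\emph{Step 2: the probability of \eqref{free} tends to zero.}
Put $p_j=\psi_j/(s_0-i\omega_j)$ and $U(t)=d^{-1}\sum_jp_jz_j^+(t;\kappa_0)$. The numbers $p_j$ are uniformly bounded. By \eqref{riccati}, $\dot U=s_0U+F(z)$, where
\[
F(z)=\frac1d\sum_kq_kz_k^+-\frac{\kappa_0}{2d^2}\sum_{j,k}p_ja_{jk}(z_j^+)^2z_k^-,\qquad
q_k=\frac{\kappa_0}{2d}\sum_ja_{jk}p_j-\psi_k.
\]
By the symmetry of $\A$ and the choice of $\kappa_0$, we have $\E q_k=0$. By independence, $\E|q_k|^2\le C/d$.

Conditionally on the frequencies, the functions $e^{i(2\theta_j(0)-\theta_k(0))}$, $1\le j,k\le d$, are orthonormal. So are the functions $e^{il\theta_k(0)}$, $1\le k\le d$, for each integer $l\ne0$. It follows that $\E|F(z^0(t))|\le C/d$, and that each of the $2d$ partial derivatives of $F$ at $z^0(t)$ has mean modulus at most $Cd^{-3/2}$. By Markov's inequality, with high probability,
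\begin{equation}\label{Fsmall}
\int_0^\infty e^{-t\Re s_0}\Big(|F(z^0(t))|+d^{-1/3}\|\nabla F(z^0(t))\|_1\Big)dt\le d^{-2/3}.
\end{equation}
Under \eqref{free}, Taylor's formula for the cubic polynomial $F$ gives
\[
|F(z)|\le|F(z^0)|+d^{-1/3}\|\nabla F(z^0)\|_1+Cd^{-2/3}.
\]
Therefore \eqref{free} and \eqref{Fsmall} together imply
\[
|U(0)|=\Big|e^{-s_0T}U(T)-\int_0^Te^{-s_0t}F(z(t;\kappa_0))dt\Big|\le Cd^{-2/3}.
\]
On the other hand, $\sqrt d\,\Re U(0)=d^{-1/2}\sum_j\psi_j\gamma_j$, where the variables $\gamma_j=\Re\big(e^{i\theta_j(0)}/(s_0-i\omega_j)\big)$ are independent, identically distributed, bounded, centered and not constant. By the Berry--Esseen theorem, $\mathbb P(|U(0)|\le Cd^{-2/3})=O(d^{-1/6})$. This proves Step 2, and with it \eqref{super2}.
\end{proof}

\subsection{Proof of Theorem \ref{late}}\label{late.pf}
Let $T=dL^2$. The Frobenius norm of $\A$ is at least one, so $\sum a_{jk}^2\ge d^2$. For large $d$, there are thus at least $cd^2$ pairs $j<k$ with $|a_{jk}|\ge1/2$. Let $S$ be the number of these pairs that satisfy $|\omega_j-\omega_k|\le1/T$.

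Divide a fixed interval of probability at least $1/2$ into $O(T)$ pieces of length at most $1/T$. The Cauchy--Schwarz inequality gives $\mathbb P(|\omega_j-\omega_k|\le1/T)\ge c/T$. Hence $\E S\ge cd/L^2\to\infty$. Disjoint pairs are independent, each pair meets at most $2d$ others, and $g$ is bounded. Therefore ${\rm Var}\,S\le(1+Cd/T)\E S$, and $S\ge1$ with high probability.

Condition on frequencies with $S\ge1$, and fix a pair $(j,k)$ counted by $S$. By \eqref{kuramoto},
\[
\partial_\kappa\theta_j(T;0)=\frac1d\sum_la_{jl}\int_0^T\sin\big(\theta_l(0)-\theta_j(0)+(\omega_l-\omega_j)t\big)dt.
\]
This has the form $b_1\sin(\theta_k(0)+b_2)+b_3$, where $b_1,b_2,b_3$ do not depend on $\theta_k(0)$ and $|b_1|\ge T/(4d)=L^2/4$. For a uniform angle $\Theta$, we have $\sup_y\mathbb P(|\sin\Theta-y|\le x)\le C\sqrt x$. Taking $x=L^{-1/4}$, we find that $|\partial_\kappa\theta_j(T;0)|\ge L^{7/4}/4$ with high probability.

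If $\sup_NE_N(T)\le\exp(L^{3/2})$, then Lemma \ref{converse} and Cauchy's estimate give $|\partial_\kappa\theta_j(T;0)|=|\partial_\kappa\varphi_j(T;0)|\le CL^{3/2}$. For large $d$, the two bounds are incompatible. \qed

\section{Conclusion}

On symmetric dense networks with random frequencies and incoherent initial phases, the Carleman-Fourier linearization admits exponential error bounds, uniform in the network size, for a time $d^{1+o(1)}$ when $0<|K|<K_*$ and for a time of order $\ln d$ when $|K|>K_*$. Below the threshold, a larger network is thus linearized for longer at the same truncation order. The results are asymptotic in $d$, and the powers of $\ln d$ have not been optimized. The critical case $|K|=K_*$, the exact threshold for strongly coherent initial phases, and sparse networks are not treated here.

\end{document}
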